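\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amssymb,mathtools,cite}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\begin{document}

\title{Extended Delivery Time of Cognitive Packet Transmission by
Repeated Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary packet in an interweave cognitive radio system is held up
whenever the primary user occupies the channel. Usman, Yang and Alouini
found the exact distribution of the resulting extended delivery time,
for continuous and for periodic sensing, assuming exponential primary
on and off periods, perfect sensing and work-preserving transmission.
We give a simpler proof under the same assumptions. After a
normalization, the waiting time distribution of a packet that finds the
channel free is obtained from that of a packet that finds it busy by
one integration over the packet length. The periodic sensing formula
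then follows from the binomial theorem, and the continuous sensing
formula from the equation $h=1+\iint h$. The proof does not count
interruptions, compute convolution powers of the waiting slot
distribution, or use transforms. The same identity gives the service
time moments, from which we recover the mean delay of a stable
secondary queue with Poisson arrivals and equal-size packets.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{nterweave} cognitive radio lets a secondary user (SU)
borrow a licensed channel while its primary user (PU) is silent. A
secondary packet may therefore be sent in several pieces, separated by
waiting periods. The total time that this takes is called the extended
delivery time (EDT) \cite{Borgonovo}. For a two-state Markov PU,
perfect sensing, and transmission that resumes where it stopped, Usman,
Yang and Alouini \cite{UYA} determined the distribution of the EDT.
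Their main result consists of a Bessel function density for continuous
sensing and a hypergeometric mass function for periodic sensing
\cite[Eqs.~(14), (24)]{UYA}. In this paper, we prove both directly from
the definition of the model.

\subsection{Previous Work}

The derivations that we know follow one of two routes. The first counts
interruptions. It shows that (a) their number is Poisson, (b) the
waiting slots are independent of that number and of one another, and
(c) the sum of $k$ waiting slots is Erlang or negative binomial,
depending on the sensing strategy. It then (d) averages over $k$. This
is the route of \cite{UYA}. Its shortest form quotes (a) from the
theory of the Poisson process and treats the waiting time as a compound
Poisson sum. Such random sums go back at least to the work of Tak\'acs
\cite{Takacs} on sojourn times and of Gaver \cite{Gaver} on interrupted
service, and \cite{Azarfar} uses them to find moments for cognitive
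radio links. With geometric summands, the compound Poisson sum has the
P\'olya--Aeppli distribution \cite{Polya,Burden}.

The second route uses transforms. Pedler \cite{Pedler} obtained the
closely related Bessel density of a two-state occupation time from a
two-dimensional Laplace transform. Kulkarni, Nicola and Trivedi
\cite{KNT} derived transforms of job completion times for servers with
many modes. The starting point closest to ours is that of Kovchegov,
Meredith and Nir \cite{KMN}, who condition on the first transition of
the chain. They solve the resulting integral equations by a Fourier and
a Laplace transform, and then invert both.

Our tools are also classical. Besides conditioning on the first step,
we use Picard iteration, and the representation of Laguerre polynomials
as binomial powers of an integration operator, which is familiar from
operational calculus \cite{Dattoli}. The secondary queue is an instance
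of Welch's queue with exceptional first service \cite{Welch}, whose
mean waiting time formula also appears in \cite{Azarfar}. We treat it
by squaring the waiting time recursion, as in Kingman \cite{Kingman}.

\subsection{Contribution}

The formulas of \cite{UYA} are not changed here; what we contribute is
their proof. We let the packet length vary, and observe that the
first-step equations can be solved as they stand once an exponential
factor is removed. Under the assumptions of \cite{UYA} listed above, we
obtain the following.
\begin{enumerate}
\item A proof of the EDT distribution for both sensing strategies, both
initial PU states and all positive parameter values. It consists of one
identity, Eq.~(\ref{key}), and a short calculation for each strategy.
It needs none of the steps (a)--(d) and no transform. Apart from the
transition probability of a two-state chain, all that we compute are
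integrals of monomials and one binomial expansion.
\item The service time moments for equal-size packets, read off from
the same identity. This replaces the series calculations of
\cite[Appendices~C, D]{UYA}, and leads to the mean delay of a stable
queue with Poisson arrivals.
\end{enumerate}
The counting proof is also brief if (a)--(c) are taken for granted. The
present proof is simpler in that it neither proves nor quotes them. As
one consequence, it also works for unequal sensing intervals, where (b)
and (c) can fail.

Section~\ref{model} fixes the model. Section~\ref{edt} proves the main
result, Eqs.~(\ref{main_c}) and (\ref{main_p}). Section~\ref{queue}
treats the secondary queue, and Section~\ref{concl} concludes.

\section{System Model and Problem Formulation}
\label{model}

We use the model of \cite{UYA}. The PU alternates between independent
exponential on and off periods with means $\lambda$ and $\mu$,
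respectively. A packet needs a total transmission time $T_{tr}>0$, and
no work is lost at an interruption. The SU learns the PU state when the
packet arrives, and transmits at once if the PU is off. It stops at the
instant the PU turns on.

A waiting slot begins at an interruption, or at an arrival that finds
the PU on. With \emph{continuous sensing}, it ends when the PU turns
off. With \emph{periodic sensing}, the SU checks the channel
$T_s,2T_s,\dots$ after the beginning of the slot, and the slot ends at
the first check that finds the PU off. A PU that is on at a given
instant is on $T_s$ later with probability
\begin{equation}
\beta=\frac{\lambda}{\lambda+\mu}
+\frac{\mu}{\lambda+\mu}\,e^{-(1/\lambda+1/\mu)T_s};
\label{beta}
\end{equation}
see Appendix~\ref{app_chain}.

The EDT is $T_{ED}=T_{tr}+T_w$, where $T_w$ is the total waiting time.
It is almost surely finite, since each waiting slot ends and each
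access to the channel finishes the packet with conditional probability
at least $e^{-T_{tr}/\mu}$. We call
\begin{equation}
x=T_{tr}/\mu
\end{equation}
the \emph{length} of the packet. We write $P_x^{\on}$ and $P_x^{\off}$
for probabilities given the length and the PU state at arrival, and
$E_x^{\on}$ and $E_x^{\off}$ for the expectations. A packet that
arrives when the PU is in equilibrium finds these two states with
probabilities $\lambda/(\lambda+\mu)$ and $\mu/(\lambda+\mu)$.

Because the PU is memoryless, the model has the following
\emph{restart property}. At an interruption, a resumption or a periodic
check, the waiting time still to come is distributed, given the past,
as that of a new packet with the remaining length that finds the PU in
its current state.

\section{Extended Delivery Time Analysis}
\label{edt}

Suppose that a packet of length $x$ finds the PU off. With probability
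$e^{-x}$ it is never interrupted, and $T_w=0$. Otherwise it is first
interrupted with some length $z$ remaining, where $z$ has density
$e^{z-x}$ on $(0,x)$. It has not yet waited, and it restarts with the
PU on. Multiplying by $e^x$, we get, for every measurable $g\ge0$ and
either sensing strategy,
\begin{equation}
\boxed{\,e^xE_x^{\off}[g(T_w)]
=g(0)+\int_0^x e^zE_z^{\on}[g(T_w)]\,dz.\,}
\label{key}
\end{equation}
We denote integration over the length by $J$, so that
\begin{equation}
(Jf)(x)=\int_0^x f(z)\,dz,\qquad J^k1=\frac{x^k}{k!}.
\label{J}
\end{equation}
It remains to take one step from the on state.

\subsection{Continuous Sensing}

A packet that finds the PU on waits for an exponential time with mean
$\lambda$, and then restarts with the PU off. Hence $T_w$ has a
density, whose value at $t=\lambda y$ is
$\lambda^{-1}E_x^{\off}[e^{-y+T_w/\lambda};\,T_w\le\lambda y]$. We
write this value as $\lambda^{-1}e^{-x-y}h(x,y)$, where
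\begin{equation}
h(x,y)=e^xE_x^{\off}\big[e^{T_w/\lambda};\,T_w\le\lambda y\big]
\le e^{x+y}.
\label{hdef}
\end{equation}
Take $g(t)=e^{t/\lambda}\mathbf 1\{t\le\lambda y\}$ in
Eq.~(\ref{key}). The left side is $h(x,y)$. On the right side, the
exponential factors cancel against those of the density, leaving
\begin{equation}
h(x,y)=1+\int_0^x\!\!\int_0^y h(z,w)\,dw\,dz.
\label{goursat}
\end{equation}
Repeated substitution of this equation into itself gives
\begin{equation}
h(x,y)=\sum_{k=0}^\infty\frac{x^k}{k!}\frac{y^k}{k!}
=I_0(2\sqrt{xy}),
\label{h}
\end{equation}
since by Eq.~(\ref{hdef}) the remainder after $m$ terms lies between
$0$ and $e^{x+y}(xy)^m/(m!)^2$. Here
$I_j(2s)=\sum_{k\ge0}s^{2k+j}/(k!\,(k+j)!)$ is the modified Bessel
function of the first kind.

If the packet finds the PU off, Eq.~(\ref{key}) says that $T_w$ has an
atom $e^{-x}$ at zero and density $\lambda^{-1}e^{-x-y}Jh$ at
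$t=\lambda y>0$, where
\begin{equation}
Jh=\sum_{k=0}^\infty\frac{x^{k+1}}{(k+1)!}\frac{y^k}{k!}
=\sqrt{\frac xy}\,I_1(2\sqrt{xy}).
\label{Jh}
\end{equation}
These two conditional distributions are \cite[Eqs.~(10), (12)]{UYA}.
Weighting them by the equilibrium probabilities, we have proved that,
for $t\ge0$,
\begin{multline}
f_{T_{ED}}(T_{tr}+t)=\frac{\mu e^{-x}}{\lambda+\mu}\,\delta(t)
+\frac{e^{-x-t/\lambda}}{\lambda+\mu}\\
\times\left[I_0\!\left(2\sqrt{\frac{xt}{\lambda}}\right)
+\sqrt{\frac{\mu T_{tr}}{\lambda t}}\,
I_1\!\left(2\sqrt{\frac{xt}{\lambda}}\right)\right],
\label{main_c}
\end{multline}
where $\delta$ is the unit mass at zero. This is
\cite[Eq.~(14)]{UYA}.

\subsection{Periodic Sensing}

Now $T_w$ is a multiple of $T_s$. Put
\begin{align*}
p_n(x)&=e^xP_x^{\on}[T_w=nT_s],\\
q_n(x)&=e^xP_x^{\off}[T_w=nT_s].
\end{align*}
We have $p_0=0$, and Eq.~(\ref{key}) gives $q_0=1$ and $q_n=Jp_n$ for
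$n\ge1$. A packet that finds the PU on waits for $T_s$ and restarts,
with the PU on with probability $\beta$ and off otherwise. Therefore
\begin{equation}
p_{n+1}=\beta p_n+(1-\beta)q_n,\qquad n\ge0.
\label{step}
\end{equation}
So $p_1=1-\beta$, and each further step applies $\beta+(1-\beta)J$:
\begin{equation}
p_n=(1-\beta)\big(\beta+(1-\beta)J\big)^{n-1}1,\qquad n\ge1.
\label{power}
\end{equation}
Let $c=(1-\beta)/\beta$. For $j=0,1$, the binomial theorem and
Eq.~(\ref{J}) give
\begin{align}
J^jp_n&=(1-\beta)\beta^{n-1}\sum_{k=0}^{n-1}
\binom{n-1}{k}\frac{c^kx^{k+j}}{(k+j)!}\nonumber\\
&=(1-\beta)\beta^{n-1}x^j\,{}_1F_1(1-n;j+1;-cx),
\label{pq}
\end{align}
the sum being the defining series of the confluent hypergeometric
function. The cases $j=0$ and $j=1$ give $p_n$ and $q_n$, that is,
\cite[Eqs.~(20), (23)]{UYA}. Weighting as before, we have proved that
$\Pr[T_{ED}=T_{tr}]=\mu e^{-x}/(\lambda+\mu)$ and, for $n\ge1$,
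\begin{multline}
\Pr[T_{ED}=T_{tr}+nT_s]
=\frac{(1-\beta)\beta^{n-1}e^{-x}}{\lambda+\mu}\\
\times\big[\lambda\,{}_1F_1(1-n;1;-cx)\\
+T_{tr}\,{}_1F_1(1-n;2;-cx)\big].
\label{main_p}
\end{multline}
This is \cite[Eq.~(24)]{UYA},\footnote{The step function $u[n]$ in the
first term of that equation should be read as $u[n-1]$, since a packet
that finds the PU on waits for at least one sensing period.} and the
proof of the main result is complete.

We remark that the sensing intervals need not be equal. Fix numbers
$\tau_1,\tau_2,\dots$, bounded below by a positive constant, and let
the $i$th interval used by the packet, counted across all its waiting
slots, be $\tau_i$. Let $\beta_i$ be given by Eq.~(\ref{beta}) with
$T_s=\tau_i$, and define $p_n$ and $q_n$ by the event
$T_w=\tau_1+\dots+\tau_n$. Then Eq.~(\ref{key}) is unchanged, and
Eq.~(\ref{step}) holds with $\beta=\beta_1$ and with the schedule
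$\tau_2,\tau_3,\dots$ on its right side. Induction gives, for $n\ge1$,
\begin{equation*}
p_n=(1-\beta_n)\prod_{i=1}^{n-1}\big(\beta_i+(1-\beta_i)J\big)1,
\qquad q_n=Jp_n.
\end{equation*}

\subsection{Random Transmission Time}

Under slow fading, $T_{tr}$ is drawn once for each packet,
independently of the PU. Eqs.~(\ref{main_c}) and (\ref{main_p}) then
hold conditionally on $T_{tr}$, and averaging over its density gives
\cite[Eqs.~(28), (29)]{UYA}. The one-shot formulas
\cite[Eqs.~(30), (31)]{UYA} neglect interruptions. They come from the
same averaging after letting $x\to0$ in the distribution of $T_w$.

\section{Application to the Secondary Queue}
\label{queue}

Let packets with a common transmission time $T_{tr}$ arrive in a
Poisson process with mean spacing $\psi$, independently of the PU, and
be served in order of arrival. A packet that has to queue starts its
service when the previous packet finishes, and so with the PU off. A
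packet that arrives at an empty system may find either state. As in
\cite{UYA}, we call these packets Type~1 and Type~2, and we denote
their service times by $S_1$ and $S_2$. We treat both sensing
strategies together.

\subsection{Service Time Moments}

Using $x^k/k!\le2^{-k}e^{2x}$ in Eqs.~(\ref{h}), (\ref{Jh}) and
(\ref{pq}), we get
\begin{equation*}
h,\,Jh\le e^{2x+y/2},\qquad
p_n,\,q_n\le e^{2x}\Big(\frac{1+\beta}{2}\Big)^{n-1}.
\end{equation*}
Thus $T_w$ has exponential tails, and its moments are bounded for $x$
in a bounded interval.

Let $v_1$ and $v_2$ be the first two moments of a single waiting slot.
With continuous sensing the slot is exponential, so $v_1=\lambda$ and
$v_2=2\lambda^2$. With periodic sensing it is $T_s$ times a geometric
variable, so
\begin{equation*}
v_1=\frac{T_s}{1-\beta},\qquad
v_2=\frac{(1+\beta)T_s^2}{(1-\beta)^2}.
\end{equation*}
Put $m_r(x)=E_x^{\off}[T_w^r]$. Finding the PU on adds one independent
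waiting slot, so
\begin{equation*}
E_x^{\on}[T_w]=m_1+v_1,\quad
E_x^{\on}[T_w^2]=m_2+2v_1m_1+v_2.
\end{equation*}
Eq.~(\ref{key}) with $g(t)=t$ and $g(t)=t^2$ shows that $m_1$ and $m_2$
are continuous and tend to $0$ with $x$. Its integrands are then
continuous, and differentiation gives $m_1'=v_1$ and
$m_2'=2v_1m_1+v_2$. Hence $m_1=xv_1$ and $m_2=m_1^2+xv_2$, so that
\begin{equation}
E[S_1]=T_{tr}+xv_1,\qquad E[S_1^2]=E[S_1]^2+xv_2.
\label{S1}
\end{equation}

The PU is off when the system empties, and the next packet arrives
after an exponential time with mean $\psi$. By
Appendix~\ref{app_chain}, it finds the PU on with probability
\begin{equation}
\alpha=\frac{\lambda\psi}{\lambda\psi+\lambda\mu+\mu\psi}.
\label{alpha}
\end{equation}
In that case one waiting slot is added to its service, and so
\begin{align}
E[S_2]&=E[S_1]+\alpha v_1,\nonumber\\
E[S_2^2]&=E[S_1^2]+\alpha\big(2v_1E[S_1]+v_2\big).
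\label{S2}
\end{align}

\subsection{Queuing Delay}

Assume that $\psi>E[S_1]$. Appendix~\ref{app_steady} shows that the
queue then has a steady state with finite moments. In that state, let
$Q$ and $S$ be the queuing time and service time of a packet, and let
$\pi_0=\Pr[Q=0]$. The service is of Type~2 if $Q=0$, and of Type~1
given any positive value of $Q$. Thus $E[QS]=E[Q]E[S_1]$ and
\begin{equation}
E[S^r]=(1-\pi_0)E[S_1^r]+\pi_0E[S_2^r].
\label{mix}
\end{equation}

Let $A$ be the time until the next arrival, which is exponential and
independent of $(Q,S)$. Let $Q'$ be the queuing time of that arrival,
and $Y$ the time for which the system is empty just before it. Then
\begin{equation}
Q'-Y=Q+S-A,\qquad Q'Y=0.
\label{lindley}
\end{equation}
Here $Q'$ is distributed as $Q$, while $E[Y]=\pi_0\psi$ and
$E[Y^2]=2\pi_0\psi^2$ because $A$ is memoryless. Taking means in
Eq.~(\ref{lindley}) gives $E[S]=(1-\pi_0)\psi$. With Eq.~(\ref{mix}),
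this yields
\begin{equation}
\pi_0=\frac{\psi-E[S_1]}{\psi+E[S_2]-E[S_1]}.
\label{pi0}
\end{equation}
Taking mean squares and cancelling $E[Q^2]$ gives
\begin{equation*}
2\pi_0\psi^2=E[S^2]-2(\psi-E[S_1])E[Q]+2\psi(\psi-E[S]).
\end{equation*}
The last term equals the left side, so
$E[Q]=E[S^2]/(2(\psi-E[S_1]))$. The mean total delay $E[S]+E[Q]$ is
therefore
\begin{equation}
E[D]=\frac{\psi E[S_2]}{\psi+E[S_2]-E[S_1]}
+\frac{E[S^2]}{2(\psi-E[S_1])},
\label{delay}
\end{equation}
with the moments given by Eqs.~(\ref{S1}), (\ref{S2}), (\ref{mix}) and
(\ref{pi0}). This is the delay formula of \cite{UYA}. By Little's law,
the mean number of packets waiting in the queue is $E[Q]/\psi$.

\section{Conclusion}
\label{concl}

We have reproved the EDT distributions of \cite{UYA} for a two-state
Markov PU, perfect sensing and work-preserving transmission. Once
probabilities are multiplied by $e^{T_{tr}/\mu}$, an interrupted access
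to the channel acts as an integration over the packet length. Iterating
this integration produces the Bessel and hypergeometric formulas, and
differentiating the same identity produces the moments needed for the
queue. The argument depends on the off periods being exponential, since
this is what reduces the first step to a plain integral.

\appendices

\section{PU Transition Probabilities}
\label{app_chain}

Let $r(t)$ be the probability that the PU is on at time $t$, and put
$\rho=1/\lambda+1/\mu$. The forward equation
$r'=(1-r)/\mu-r/\lambda$ has the solution
\begin{equation*}
r(t)=\frac{\lambda}{\lambda+\mu}
+\Big(r(0)-\frac{\lambda}{\lambda+\mu}\Big)e^{-\rho t}.
\end{equation*}
Taking $r(0)=1$ and $t=T_s$ gives Eq.~(\ref{beta}). For
Eq.~(\ref{alpha}), take $r(0)=0$ and average over an exponential $t$
with mean $\psi$, which replaces $e^{-\rho t}$ by $1/(1+\rho\psi)$.

\section{Existence of the Steady State}
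\label{app_steady}

This appendix is needed only for Section~\ref{queue}. We use the limit
theorem for regenerative sequences \cite[Ch.~VI]{Asmussen}: if the
cycle length is aperiodic with finite mean, the sequence converges in
total variation to its stationary distribution, under which the mean of
a nonnegative function is its expected sum over a cycle divided by the
mean cycle length.

The PU is off at every departure, and both the PU and the arrivals are
memoryless. Hence the queuing and service times of successive packets
regenerate at each Type~2 packet that follows a departure. Let $Z_0=0$,
and let $Z_n$ be a sum of $n$ independent terms, the first distributed
as $S_2-A$ and the others as $S_1-A$, with $A$ independent of the
service time. The queuing times in a cycle are distributed as
$Z_0,Z_1,\dots$, stopped just before the first $n\ge1$ with $Z_n\le0$.

The service times have exponential tails and $E[S_1-A]<0$. So for a
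small $\theta>0$ we have $E[e^{\theta(S_1-A)}]<1$ and
$E[e^{\theta S_2}]<\infty$, and therefore
\begin{equation*}
\sum_{n=0}^\infty E[e^{\theta Z_n}]<\infty.
\end{equation*}
This series bounds the expected sum of $e^{\theta Q}\ge1$ over a cycle,
and so it also bounds the mean cycle length. A cycle consists of one
packet with positive probability, so its length is aperiodic. The
negative drift also ensures that any initial backlog clears. The steady
state thus exists and satisfies $E[e^{\theta Q}]<\infty$.

\end{document}
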